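# Parameter-free cutting methods for bilevel split variational inequalities: an unknown demimetric constant costs an additive logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive methods for the bilevel split pseudomonotone variational inequality problem dispense with a Lipschitz constant and an operator norm. Their step sizes still contain the constant $\tau$ of a demimetric mapping. We determine how many evaluations this constant is worth.

Suppose that a fixed point lies at distance $D$ from the initial point, and put $N=4D^2/((1-\tau)^2\varepsilon^2)$. If $\tau$ is known, the worst-case number of evaluations needed to reach residual $\varepsilon$ is $\lceil N\rceil$. We construct a method that knows neither $\tau$ nor $D$ and, for each fixed $\tau$, needs $N+O(\log N)$ evaluations. For deterministic methods the logarithm is unavoidable, even when $1-\tau$ is known within a factor of two.

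Under the usual demiclosedness and weak lower semicontinuity assumptions, the construction gives strongly convergent approximations for the bilevel problem without using any of its constants. It also minimizes a $G$-Lipschitz convex function from $n$ exact subgradients with error $(1+o(1))GD/\sqrt n$, asymptotically the minimax value, without knowing $G$, $D$ or $n$. The methods store all previous cuts, and the bounds count operator evaluations.

**MSC:** 47H10; 47J25; 65K15; 90C25; 90C60

**Keywords:** Bilevel split variational inequality; Demimetric mapping; Self-adaptive step size; Parameter-free method; Oracle complexity

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $C\subset\mathcal H_1$ be nonempty, closed and convex. For $A:\mathcal H_1\to\mathcal H_1$, write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The split variational inequality problem of Censor, Gibali and Reich [1] asks for such a point whose image under a bounded linear operator $T:\mathcal H_1\to\mathcal H_2$ solves a second problem. Anh [2] studied a bilevel version. Ceng, Ghosh, Shehu and Yao [3] considered the *bilevel split pseudomonotone variational inequality problem* (BSPVIP)

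$$\text{find } q^*\in\Xi \text{ such that } \langle Fq^*,p-q^*\rangle\ge0\quad\forall p\in\Xi, \tag{1.1}$$

where

$$\Xi=\bigcap_{i=1}^m\mathrm{Fix}(S_i)\cap\{x\in \mathrm{VI}(C,A):Tx\in\mathrm{Fix}(S)\}.$$

Here $A$ is pseudomonotone and the $S_i$ are nonexpansive. The operator $F$ is strongly monotone and Lipschitzian, and we have absorbed into it the viscosity term of [3]. The mapping $S$ is $\tau$-demimetric [4], that is,

$$\langle y-Sy,y-p\rangle\ge c\|y-Sy\|^2\quad\forall y\in\mathcal H_2,\ p\in\mathrm{Fix}(S),\qquad c:=\frac{1-\tau}{2}>0. \tag{1.2}$$

The algorithm of [3] adapts three parameters as it runs. It treats the split constraint by a step of the form

$$z_t=v_t-\sigma_tT^*(I-S)Tv_t,\qquad 0<\sigma_t<\frac{(1-\tau)\|(I-S)Tv_t\|^2}{\|T^*(I-S)Tv_t\|^2}. \tag{1.3}$$

Like the rule of López et al. [5], this avoids $\|T\|$, but it requires $\tau$. That constant is harder to remove than a Lipschitz constant. A Lipschitz inequality can be tested at two computed points, which makes backtracking possible. Inequality (1.2) involves the unknown solution, so it cannot be tested at an iterate.

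How much must a method lose if it is given no constants at all? The question has a precise benchmark. When $\tau$ is known and a fixed point lies at distance $D$ from the initial point, one finds $x$ with $\|x-Sx\|\le\varepsilon$ in $\lceil N\rceil$ evaluations, where

$$N=\frac{D^2}{c^2\varepsilon^2}. \tag{1.4}$$

No deterministic method does better in the worst case (see Theorem 4.1(i)).

The closest earlier work concerns the minimization of a $G$-Lipschitz convex function. When $G$, $D$ and $n$ are known, the minimax error for the best of $n$ query points is exactly $GD/\sqrt n$ [6, 7]. Suppose instead that $D$ is known only within a factor $\rho$.

- Methods from online learning lose a logarithmic factor [8].
- D-adaptation and its refinement [9, 10] reach the optimal order asymptotically, with a larger constant. Their bounds for finite $n$ contain a power of $\log\rho$.
- The smallest loss known to us is the factor $O(\sqrt{\log\log\rho})$ of Carmon and Hinder [11]. They also proved that an unbounded factor is necessary with stochastic subgradients [12].

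For fixed point problems, adaptation to $D$ up to logarithmic factors is obtained in [13], and parameter-free methods with linear rates in [14].

We show that with exact evaluations the loss is additive.

1. For each fixed $\tau$, a method that knows neither $\tau$ nor $D$ needs $N+O(\log N)$ evaluations (Theorem 3.1 and Corollary 3.1).
2. Every deterministic method needs at least $N+\frac12\log_2N-O(1)$ evaluations on some instances, even if $c$ is known within a factor of two. Theorem 4.1 gives upper and lower bounds for every uncertainty factor $\rho\ge2$.
3. Under the assumptions of [3], a bound of the same form holds for (1.1), together with strong convergence. No constant of $A,T,S,F$ is used (Theorem 3.3).
4. In convex minimization, the factor $O(\sqrt{\log\log\rho})$ can be replaced by $1+o(1)$ whenever $\log\log\rho=o(\sqrt n)$. For each fixed function, a single run also attains $(1+o(1))GD/\sqrt n$ without knowing $n$ (Corollary 3.1).

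The proof treats every possible depth of the cuts as a hypothesis and queries a weighted average of the points that these hypotheses recommend. Several ingredients are classical. The depth of a cut is Nesterov's measure of progress [15]. Minimum-norm updates are used in online margin algorithms [16]. Weighted averaging comes from exp-concave prediction [17] and from centre-of-gravity arguments [18]. The main new step is a potential with polynomial weights that gains a full unit at every query (Lemma 3.1).

Section 2 contains the tools. Section 3 presents the algorithms and their analysis, and Sect. 4 proves the lower bounds.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and $\log$ is the natural logarithm. A mapping $A$ on a real Hilbert space $\mathcal H$ is

(i) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(ii) *$\eta$-strongly monotone*, with $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

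(iii) *demiclosed at zero* if $x_k\rightharpoonup x$ and $Ax_k\to0$ imply $Ax=0$.

**Lemma 2.1** (See [3, 19, 20]) *Let $C\subset\mathcal H$ be nonempty, closed and convex.*

(i) *For $y\in C$, $\langle x-P_Cx,y-P_Cx\rangle\le0$ and $\|x-y\|^2\ge\|x-P_Cx\|^2+\|y-P_Cx\|^2$.*

(ii) *For $0<\lambda\le1$, $\|x-P_C(x-\lambda v)\|\ge\lambda\|x-P_C(x-v)\|$.*

(iii) *If $A$ is continuous and pseudomonotone, then $x\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in C$.*

(iv) *If $S$ is nonexpansive, then $I-S$ is demiclosed at zero.*

A *cutting procedure* produces points $x_1,x_2,\dots$ and receives a unit vector $g_t$ after producing $x_t$. The vectors $g_t$ may be arbitrary. We place the origin at the initial point, so that $x_1=0$. The *depth* of the first $n$ cuts at $p$ is

$$d_n(p)=\min_{1\le t\le n}\langle g_t,x_t-p\rangle .$$

Note that $d_n(p)\le\|p\|$. For $t\ge0$ and $u\ge0$, define

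$$K_t(u)=\{z\in\mathcal H:\langle g_i,ux_i-z\rangle\ge1,\ 1\le i\le t\},\qquad U_t=\{u\ge0:K_t(u)\ne\emptyset\}.$$

For $u\in U_t$ put $z_t(u)=P_{K_t(u)}0$ and $v_t(u)=\|z_t(u)\|^2$. Put $v_t=+\infty$ outside $U_t$. Thus, for $u>0$, the point $z_t(u)/u$ has least norm among those at which all cuts have depth at least $1/u$.

**Lemma 2.2** *The following hold.*

(i) *$U_t$ is empty or a closed half-line. On $U_t$, the function $v_t$ is convex and continuous, and $z_t$ is continuous.*

(ii) *If $d_n(p)\ge s>0$, then $v_t(u)\le\|p\|^2u^2$ for all $t\le n$ and $u\ge1/s$.*

(iii) *For $u\in U_t$ and $X(u):=\langle g_{t+1},z_t(u)-ux_{t+1}\rangle$,*

$$v_{t+1}(u)\ge v_t(u)+(1+X(u))_+^2. \tag{2.1}$$

*Proof* (i) The set $\mathcal K_t=\{(z,u):u\ge0,\ z\in K_t(u)\}$ is convex and is preserved by multiplication by scalars at least $1$. Only the component of $z$ in $\mathrm{span}\{g_1,\dots,g_t\}$ matters. Hence $U_t$ is a projection of a finite-dimensional polyhedron, and $v_t$ is convex and lower semicontinuous. Such a function of one variable is continuous on its domain. The parallelogram law gives

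$$\tfrac14\|z_t(u)-z_t(u')\|^2\le\tfrac12v_t(u)+\tfrac12v_t(u')-v_t\big(\tfrac{u+u'}2\big),$$

so $z_t$ is continuous.

(ii) We have $up\in K_t(u)$.

(iii) We may assume $u\in U_{t+1}$. Put $z=z_t(u)$ and $z'=z_{t+1}(u)\in K_t(u)$. Lemma 2.1(i) gives $\|z'\|^2\ge\|z\|^2+\|z-z'\|^2$, and $\|z-z'\|\ge\langle g_{t+1},z-z'\rangle\ge1+X(u)$. □

Throughout the paper $\Lambda=2000$. We have not tried to optimize this constant.

**Lemma 2.3** *Let $V$ be convex and continuous on a closed half-line $U\subset[0,\infty)$, with $V(u)\ge\alpha u$ for some $\alpha>0$. Then*

$$\psi(\ell)=\ell-\Lambda\log\int_U(V(u)-\ell)^{-2}\,du,\qquad \ell<\min V, \tag{2.2}$$

*attains its maximum. At a maximizer $\ell$, put $h=V-\ell$ and let $\mathbb E$ denote the mean for the probability density proportional to $h^{-3}$ on $U$. Put $\bar u=\mathbb Eu$ and $b=\sup_U|u-\bar u|/h(u)$. Then $0<b<\infty$ and*

$$h\ge\Lambda,\qquad \mathbb Eh=2\Lambda,\qquad \mathbb E(u-\bar u)_+=\mathbb E(u-\bar u)_-\ge\frac{\Lambda b}{17}. \tag{2.3}$$

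*Proof* First take any $\ell<\min V$, define $h$ and $\mathbb E$ as above, and let $h_*=h(u_*)=\min h$. Since $h$ grows at least linearly, $h^{-2}$ and $uh^{-3}$ are integrable and $0<b<\infty$. For $0<\theta\le1$, the substitution $u\mapsto u_*+\theta(u-u_*)$ and convexity give

$$\int_Uh^{-2}\ge\theta\int_U\big((1-\theta)h_*+\theta h\big)^{-2}.$$

Equality holds at $\theta=1$, so the left derivative of the right-hand side at $1$ is nonnegative. This says that $\int h^{-2}\ge2\int(h-h_*)h^{-3}$. Therefore

$$h_*\le\mathbb Eh\le2h_*.$$

Now $\psi'(\ell)=1-2\Lambda/\mathbb Eh$ is positive if $h_*>2\Lambda$ and negative if $h_*<\Lambda$. Hence a maximizer exists, and at every maximizer $h_*\ge\Lambda$ and $\mathbb Eh=2\Lambda$.

Fix a maximizer. Put $Z=\int_Uh^{-3}$ and $\mu=\mathbb E(u-\bar u)_+=\mathbb E(u-\bar u)_-$. A random variable with density at most $M$ has mean absolute deviation at least $1/(4M)$. Our density is at most $1/(Z\Lambda^3)$, so

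$$\mu\ge Z\Lambda^3/8.$$

Take $u_1\in U\setminus\{\bar u\}$ and put $b_1=|u_1-\bar u|/h(u_1)$. The segment from $\bar u$ to $u_1$ has length at least $b_1\Lambda$. Jensen's inequality gives $h(\bar u)\le2\Lambda$. By convexity, $h\le2\Lambda+r/b_1$ at the point of this segment at distance $r$ from $\bar u$. Consequently,

$$\mu Z\ge\int_0^{b_1\Lambda}\frac{r\,dr}{(2\Lambda+r/b_1)^3}=\frac{b_1^2}{36\Lambda}.$$

The last two bounds give $\mu^2\ge\Lambda^2b_1^2/288$. Take the supremum over $u_1$ and use $288<17^2$. □

**Lemma 2.4** *Let $X\in\mathbb R$.*

(i) *If $h\ge8$ and $\hat X=\max\{-1,\min\{X,h/4-2\}\}$, then*

$$\big(h-1+(1+X)_+^2\big)^{-2}\le h^{-2}-4\hat Xh^{-3}.$$

(ii) *If $0<\beta\le1/2$ and $X\le1/(2\beta)-2$, then $\exp(-\beta(1+X)_+^2)\le e^{-\beta}(1-2\beta X)$.*

*Proof* (i) Replacing $X$ by $\hat X$ does not decrease the left-hand side. For $-1\le X\le h/4-2$,

$$\Big(1+\frac{2X+X^2}{h}\Big)^2\Big(1-\frac{4X}h\Big)\ge\Big(1+\frac{4X+2X^2}{h}\Big)\Big(1-\frac{4X}h\Big)=1+\frac{2X^2(h-8-4X)}{h^2}\ge1 .$$

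(ii) The case $X<-1$ follows from the case $X=-1$. For $X\ge-1$,

$$e^{\beta(2X+X^2)}(1-2\beta X)\ge\big(1+\beta(2X+X^2)\big)(1-2\beta X)=1+\beta X^2(1-4\beta-2\beta X)\ge1.\qquad\square$$

## 3 Convergence analysis

We first analyze two cutting procedures with no assumption on the vectors $g_t$. We then apply the first of them to (1.1).

**Algorithm 3.1** (*Cutting procedure with unknown depth*)

**Initialization:** Choose any $\alpha>0$ and set $t=0$.

**Iterative steps:** If $U_t=\emptyset$, put $x_{t+1}=0$ and go to Step 3. Otherwise begin with Step 1.

*Step 1.* Put $V_t(u)=v_t(u)+\alpha u$. Let $\ell_t$ maximize (2.2) for $V=V_t$ and $U=U_t$. Denote the maximum by $\Psi_t$, and put $h_t=V_t-\ell_t$.

*Step 2.* Compute

$$x_{t+1}=\frac{\int_{U_t}z_t(u)\,h_t(u)^{-3}\,du}{\int_{U_t}u\,h_t(u)^{-3}\,du}. \tag{3.1}$$

*Step 3.* Receive $g_{t+1}$, increase $t$ by one, and repeat.

**Remark 3.1** The integrals converge because $\|z_t\|^2\le V_t$ and $h_t$ grows at least linearly. Since $z_0\equiv0$, we have $x_1=0$. Finding $z_t(\cdot)$ is a quadratic program with $t$ variables and one parameter. We assume that this program and the one-dimensional integrals are solved exactly. They require no operator evaluations.

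**Lemma 3.1** *If $U_{t+1}\ne\emptyset$, then $\Psi_{t+1}\ge\Psi_t+1$.*

*Proof* Write $h=h_t$, $z=z_t$, $g=g_{t+1}$, and use $\mathbb E,\bar u,b$ from Lemma 2.3. Let $X$ be as in Lemma 2.2(iii), and let $\hat X$ be its truncation from Lemma 2.4(i). By (2.1),

$$V_{t+1}-(\ell_t+1)\ge h-1+(1+X)_+^2\ge\Lambda-1\quad\text{on }U_{t+1}\subset U_t.$$

Thus $\ell_t+1$ is admissible in the definition of $\Psi_{t+1}$, and Lemma 2.4(i) gives

$$\int_{U_{t+1}}(V_{t+1}-\ell_t-1)^{-2}\le\int_{U_t}h^{-2}-4\,\mathbb E\hat X\int_{U_t}h^{-3}.$$

It is therefore enough to prove that $\mathbb E\hat X\ge0$.

Put $\bar z=\mathbb Ez$. Formula (3.1) says that $\bar z=\bar ux_{t+1}$. Hence

$$X=\xi+a(u-\bar u),\qquad \xi:=\langle g,z(u)-\bar z\rangle,\qquad a:=-\langle g,x_{t+1}\rangle,$$

and $\mathbb EX=\mathbb E\xi=0$.

Let $h_*=h(u_*)=\min h$ and $z_*=z(u_*)$. The pair $(z_*,u_*)$ minimizes $\|z\|^2+\alpha u$ over the convex set $\mathcal K_t$. The first-order optimality condition gives

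$$\|z(u)-z_*\|^2\le h(u)-h_*\quad\forall u\in U_t.$$

By (2.3), $\mathbb E\|z-z_*\|^2\le2\Lambda-h_*\le\Lambda\le h_*$. In particular, $\|\bar z-z_*\|\le\sqrt{h_*}$ and $\mathbb E\xi^2\le\Lambda$. It follows that

$$|\xi|\le\sqrt{h-h_*}+\sqrt{h_*}\le\sqrt{2h},\qquad \mathbb E\xi_-=\tfrac12\mathbb E|\xi|\le\tfrac12\sqrt\Lambda. \tag{3.2}$$

*Case 1.* Suppose that $|a|b\le1/5$. Since $h\ge2000$, we have $X\le\sqrt{2h}+h/5\le h/4-2$ on $U_t$. Hence $\hat X\ge X$ and $\mathbb E\hat X\ge0$.

*Case 2.* Suppose that $|a|b>1/5$. Put $\zeta=\mathrm{sign}(a)(u-\bar u)/(5b)$, so that $|\zeta|\le h/5\le h/4-2$. Where $\zeta>0$, we have $a(u-\bar u)\ge\zeta$, and so $\hat X\ge\zeta-\xi_-$. Elsewhere $\hat X\ge-1$. Thus $\hat X\ge\zeta_+-\xi_--1$ everywhere. By (2.3) and (3.2),

$$\mathbb E\hat X\ge\frac{\Lambda}{85}-\frac{\sqrt\Lambda}{2}-1>0.\qquad\square$$

**Theorem 3.1** *Run Algorithm 3.1 with arbitrary unit vectors $g_t$. Let $n\ge1$, $p\in\mathcal H$ and $D=\|p\|$. If $d_n(p)\ge s>0$, then*

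$$n\le\frac{D^2}{s^2}+\frac\alpha s+\Lambda\log\Big(4+\frac{188D^2}{\alpha s}\Big). \tag{3.3}$$

*Proof* By Lemma 2.2(ii), the sets $U_0,\dots,U_n$ are nonempty.

*Step 1.* We bound $\Psi_n$ from below. Since $V_0(u)=\alpha u$ on $[0,\infty)$, the function (2.2) for $t=0$ is $\ell+\Lambda\log(\alpha|\ell|)$. Its maximum is attained at $\ell=-\Lambda$. Lemma 3.1 yields

$$\Psi_n\ge n-\Lambda+\Lambda\log(\alpha\Lambda). \tag{3.4}$$

*Step 2.* We bound $\Psi_n$ from above. Put

$$Q=\frac{D^2}{s^2}+\frac\alpha s,\qquad B=\alpha+\frac{47D^2}s.$$

Let $0\le r\le\Lambda/B$. Since $s\le D$, we have $D^2r\le\Lambda s/47\le43D^2/s$. Lemma 2.2(ii) then gives

$$V_n(1/s+r)\le Q+r\big(\alpha+2D^2/s+D^2r\big)\le Q+\Lambda.$$

Put $H=Q-\ell_n$, so that $H\ge h_n(1/s)\ge\Lambda$. We have shown that $h_n\le H+\Lambda$ on an interval of length $\Lambda/B$. Therefore

$$\Psi_n\le Q-H+\Lambda\log\frac{B(H+\Lambda)^2}{\Lambda}\le Q-\Lambda+\Lambda\log(4\Lambda B), \tag{3.5}$$

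because the middle expression is nonincreasing in $H\ge\Lambda$. Comparing (3.4) and (3.5) gives $n\le Q+\Lambda\log(4B/\alpha)$, which is (3.3). □

The second procedure tolerates a far worse initial guess of the scale, in either direction. Its use of a quantile is related to searching with erroneous answers [21].

**Algorithm 3.2** (*Cutting procedure for a very uncertain scale*)

**Initialization:** Choose a budget $n\ge2$ and any $r>0$. Put $\beta=1/(10\sqrt n)$ and define the probability density

$$\pi(u)=\frac1{2u(1+|\log(ru)|)^2},\qquad u>0.$$

**Iterative steps:** For $t=0,\dots,n-1$:

*Step 1.* Put $w_t=\pi e^{-\beta v_t}$ where $v_t\le n$, and $w_t=0$ elsewhere. Let $W_t=\int_0^\infty w_t$.

*Step 2.* If $W_t=0$, put $x_{t+1}=0$. Otherwise choose $u_t$ with $\int_{u_t}^\infty w_t=\beta W_t$ and compute

$$x_{t+1}=\frac{\int_0^{u_t}z_t(u)w_t(u)\,du}{\int_0^{u_t}u\,w_t(u)\,du}.$$

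*Step 3.* Receive $g_{t+1}$.

**Theorem 3.2** *Run Algorithm 3.2 with arbitrary unit vectors $g_t$. If $d_n(p)\ge s>0$ and $D=\|p\|$, then*

$$n\le\frac{D^2}{s^2}+21\sqrt n\,\log\big(2n(1+|\log(D/r)|)\big). \tag{3.6}$$

*Proof* Put $N=D^2/s^2\ge1$ and $k=1+|\log(D/r)|$. We may assume $N<n-1$.

Consider $J=[\sqrt N/D,\sqrt{N+1}/D]$. On $J$ we have $v_t\le N+1\le n$ for all $t\le n$, by Lemma 2.2(ii). Also $1+|\log(ru)|\le k+\frac12\log n\le k\sqrt n$ on $J$, and $\int_Jdu/u\ge1/(2n)$. Hence

$$W_t\ge\frac{e^{-\beta(N+1)}}{(2nk)^2}>0\qquad(0\le t\le n). \tag{3.7}$$

Fix $t<n$ and put $a=-\langle g_{t+1},x_{t+1}\rangle$. With $X$ from Lemma 2.2(iii), we have $|X(u)-au|\le\sqrt n$ wherever $w_t(u)>0$.

*Case 1.* Suppose that $au_t>2\sqrt n$. Then $X(u)>\sqrt n$ for all $u\ge u_t$ with $w_t(u)>0$. By (2.1), $w_{t+1}$ vanishes on $[u_t,\infty)$. Thus $W_{t+1}\le(1-\beta)W_t$.

*Case 2.* Suppose that $au_t\le2\sqrt n$. Then $X(u)\le3\sqrt n\le1/(2\beta)-2$ for all $u\le u_t$ with $w_t(u)>0$. The choice of $x_{t+1}$ gives $\int_0^{u_t}Xw_t=0$. By (2.1) and Lemma 2.4(ii),

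$$W_{t+1}\le\big(\beta+(1-\beta)e^{-\beta}\big)W_t=e^{-\beta}\big(1+\beta(e^\beta-1)\big)W_t.$$

In both cases $W_{t+1}\le e^{-\beta+2\beta^2}W_t$. Since $W_0=1$, comparison with (3.7) gives

$$n\le N+1+\tfrac15\sqrt n+20\sqrt n\log(2nk),$$

and (3.6) follows. □

**Corollary 3.1**

(i) *Let $S:\mathcal H\to\mathcal H$ be $\tau$-demimetric, with a fixed point of norm $D$. Run Algorithm 3.1 with $\alpha=\varepsilon$ and $g_t=(x_t-Sx_t)/\|x_t-Sx_t\|$ until $\|x_t-Sx_t\|\le\varepsilon$. With $N$ from (1.4), the number of evaluations is at most*

$$N+1+\frac1c+\Lambda\log(4+188cN).$$

(ii) *Let $\varphi:\mathcal H\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer $p$ of norm $D>0$. Let $g_t$ be a normalized subgradient at $x_t$, stopping if a zero subgradient is found. Then*

$$\min_{t\le n}\varphi(x_t)-\varphi(p)\le\frac{GD}{\sqrt{n-E_n}}\quad\text{whenever }n>E_n,$$

*where*

$$E_n=\begin{cases}\alpha\sqrt n/D+\Lambda\log\big(4+188D\sqrt n/\alpha\big)&\text{for Algorithm 3.1},\\[2pt] 21\sqrt n\log\big(2n(1+|\log(D/r)|)\big)&\text{for Algorithm 3.2 with budget }n.\end{cases}$$

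*Proof* (i) By (1.2), every unsuccessful evaluation gives a cut of depth at least $c\varepsilon$ at the fixed point. Apply Theorem 3.1.

(ii) The error is at most $Gs$, where $s=d_n(p)$. There is nothing to prove if $s\le D/\sqrt n$. Otherwise $1/s<\sqrt n/D$, and (3.3) or (3.6) gives $D^2/s^2\ge n-E_n$. □

We now turn to BSPVIP (1.1). The following assumptions hold in the setting of [3].

- $T$ is a nonzero bounded linear operator, $S$ is $\tau$-demimetric, and $I-S$ is demiclosed at zero.
- $A:\mathcal H_1\to\mathcal H_1$ is pseudomonotone and $L$-Lipschitzian, and $\|Ay\|\le\liminf_k\|Ay_k\|$ whenever $C\ni y_k\rightharpoonup y$.
- $S_1,\dots,S_m$ are nonexpansive on $\mathcal H_1$, and $\Xi\ne\emptyset$.
- $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian.

By (1.2) and Lemma 2.1(iii), the set $\Xi$ is closed and convex. Hence (1.1) has a unique solution $q^*$. Define

$$\mathrm{res}(x)=\max\Big\{\|Tx-STx\|,\ \max_i\|x-S_ix\|,\ \|x-P_C(x-Ax)\|\Big\},$$

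$$\chi=\min\Big\{\frac{1-\tau}{2\|T\|},\ \frac12,\ \frac1{5L}\Big\}.$$

The number $\chi$ appears only in the analysis. The next algorithm switches between constraints and objective as in Polyak's scheme [22]. Its third direction is that of projection and contraction methods; see [23].

**Algorithm 3.3** (*Parameter-free rule for the BSPVIP*)

**Initialization:** Choose a tolerance $\varepsilon>0$, set $\lambda=1$, and start Algorithm 3.1 in $\mathcal H_1$ with $\alpha=\varepsilon$.

**Iterative steps:** At $x=x_t$, return $g_t=d/\|d\|$, where $d$ is given by the first applicable rule.

(a) If $\|Tx-STx\|>\varepsilon$, take $d=T^*(Tx-STx)$.

(b) If $\|x-S_ix\|>\varepsilon$ for some $i$, take $d=x-S_ix$.

(c) If $\|x-P_C(x-Ax)\|>\varepsilon$, halve $\lambda$ as often as needed for $y=P_C(x-\lambda Ax)$ to satisfy $\lambda\|Ax-Ay\|\le\frac12\|x-y\|$. Keep this $\lambda$, and take $d=x-y-\lambda(Ax-Ay)$.

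(d) Otherwise call $x$ *accepted* and take $d=Fx$. If $Fx=0$, take any $d\ne0$.

**Output:** After $n$ iterations, let $\hat x_{\varepsilon,n}$ be an accepted point $y$ minimizing

$$\max_{x\text{ accepted}}\Gamma(y,x),\qquad \Gamma(y,x):=\langle Fx+Fy,y-x\rangle.$$

**Lemma 3.2** *In cases* (a)–(c), *$d\ne0$ and $\langle g_t,x_t-p\rangle\ge\chi\varepsilon$ for every $p\in\Xi$. The total number of halvings is at most $(\log_2(4L))_+$.*

*Proof* In case (a), put $r=Tx-STx$. Then $\langle d,x-p\rangle\ge c\|r\|^2>0$ and $\|d\|\le\|T\|\|r\|$. In case (b), nonexpansiveness gives $\langle d,x-p\rangle\ge\frac12\|d\|^2$.

In case (c), a halving can occur only when $\lambda>1/(2L)$. Thus $\lambda\ge\min\{1,1/(4L)\}$, which also bounds the number of halvings. Lemma 2.1(i) and (iii) give

$$\langle d,y-p\rangle=\langle x-\lambda Ax-y,y-p\rangle+\lambda\langle Ay,y-p\rangle\ge0.$$

By Lemma 2.1(ii), $\|x-y\|>\lambda\varepsilon$. Since $\|d-(x-y)\|\le\frac12\|x-y\|$, the vector $d$ is nonzero and makes an angle of at most $\pi/6$ with $x-y$. Therefore

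$$\langle g_t,x-p\rangle\ge\langle g_t,x-y\rangle\ge\tfrac{\sqrt3}2\lambda\varepsilon\ge\chi\varepsilon.\qquad\square$$

The next lemma is the standard weak-limit argument, as in [3, Lemma 3.5].

**Lemma 3.3** *If $\mathrm{res}(x_k)\to0$ and $x_k\rightharpoonup x$, then $x\in\Xi$.*

*Proof* Demiclosedness gives $Tx\in\mathrm{Fix}(S)$ and $x\in\mathrm{Fix}(S_i)$ for all $i$. The points $y_k=P_C(x_k-Ax_k)$ converge weakly to $x$, so $x\in C$. If $Ax=0$, we are done. Otherwise $\liminf\|Ay_k\|>0$.

Fix $y\in C$. Lemma 2.1(i) and $x_k-y_k\to0$ give $\langle Ay_k,y-y_k\rangle\ge-\delta_k$ for some positive $\delta_k\to0$. For large $k$, put $y_k'=y+\delta_kAy_k/\|Ay_k\|^2$. Then $y_k'\to y$ and $\langle Ay_k,y_k'-y_k\rangle\ge0$. Pseudomonotonicity gives $\langle Ay_k',y_k'-y_k\rangle\ge0$, and hence $\langle Ay,y-x\rangle\ge0$. Apply Lemma 2.1(iii). □

**Theorem 3.3** *Under the assumptions above, let $D=\|q^*-x_1\|$ and*

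$$n(\varepsilon)=\frac{D^2}{\chi^2\varepsilon^2}+\frac1\chi+\Lambda\log\Big(4+\frac{188D^2}{\chi\varepsilon^2}\Big).$$

*If $n>n(\varepsilon)$, then one of the first $n$ points $y$ of Algorithm 3.3 satisfies*

$$\mathrm{res}(y)\le\varepsilon,\qquad\langle Fy,y-q^*\rangle\le\chi\varepsilon\|Fy\|. \tag{3.8}$$

*In particular, $\hat x_{\varepsilon,n}$ is defined and $\mathrm{res}(\hat x_{\varepsilon,n})\le\varepsilon$. Moreover,*

$$\lim_{\varepsilon\to0}\ \sup_{n>n(\varepsilon)}\|\hat x_{\varepsilon,n}-q^*\|=0. \tag{3.9}$$

*Proof* *Step 1.* Suppose that none of the first $n$ points satisfies (3.8). Lemma 3.2 and rule (d) then give $d_n(q^*)\ge\chi\varepsilon$. Theorem 3.1 yields $n\le n(\varepsilon)$, a contradiction.

*Step 2.* We claim that

$$\omega(\varepsilon):=\sup\Big\{\langle Fq^*,q^*-x\rangle-\frac\eta8\|x-q^*\|^2:\mathrm{res}(x)\le\varepsilon\Big\}\longrightarrow0.$$

Taking $x=q^*$ shows that $\omega\ge0$. If the claim fails, there are points $x_k$ with $\mathrm{res}(x_k)\to0$ at which the expression in braces is at least some $\omega_0>0$. These points are bounded. By Lemma 3.3 they have a weak cluster point $x\in\Xi$. It satisfies $\langle Fq^*,q^*-x\rangle\ge\omega_0$, contrary to (1.1).

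*Step 3.* Let $y$ be an accepted point satisfying (3.8), and put $e=\|y-q^*\|$. Then

$$\eta e^2\le\langle Fy-Fq^*,y-q^*\rangle\le\chi\varepsilon(\|Fq^*\|+\kappa e)+\omega(\varepsilon)+\frac\eta8e^2.$$

Thus $e\to0$ as $\varepsilon\to0$, uniformly in $n$.

*Step 4.* For every accepted $x$, strong monotonicity and Lipschitz continuity give

$$\begin{aligned}\Gamma(y,x)&\le2\langle Fy,y-x\rangle-\eta\|x-y\|^2\\&\le2\omega(\varepsilon)+\frac\eta4\|x-q^*\|^2+2\|Fq^*\|e+2\kappa e\|x-y\|-\eta\|x-y\|^2\\&\le\delta-\frac\eta4\|x-y\|^2,\end{aligned}$$

where $\delta=2\omega(\varepsilon)+2\|Fq^*\|e+(\eta/2+4\kappa^2/\eta)e^2$. Write $\hat x=\hat x_{\varepsilon,n}$. The output rule implies $\Gamma(\hat x,y)\le\delta$. Since $\Gamma$ is antisymmetric,

$$\frac\eta4\|\hat x-y\|^2\le\delta-\Gamma(y,\hat x)=\delta+\Gamma(\hat x,y)\le2\delta.$$

Steps 2 and 3 now give (3.9). □

**Remark 3.2**

(i) Algorithm 3.1 of [3] uses $\tau$ in (1.3), and its upper-level parameter is restricted in terms of $\eta$ and $\kappa$. Algorithm 3.3 uses none of $\tau,\eta,\kappa,L,\|T\|,D$. For example, $\hat x_{1/k,k^3}$ is defined for all large $k$ and converges strongly to $q^*$. The explicit count concerns (3.8), and no rate is asserted in (3.9).

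(ii) In Corollary 3.1(ii), one run of Algorithm 3.1 with any fixed $\alpha$ has error at most $(1+O(n^{-1/2}))GD/\sqrt n$, where the implied constant depends on $\alpha/D$. If $n$ is known and $r\le D\le\rho r$, the choice $\alpha=r/\sqrt n$ gives $E_n=O(\log(n\rho))$.

(iii) If $r/\rho\le D\le\rho r$ and $\log\log\rho=o(\sqrt n)$, Algorithm 3.2 has error at most $(1+o(1))GD/\sqrt n$, uniformly over the class. In this range it removes the multiplicative loss of [11] for exact subgradients. This is consistent with the known lower bounds. Those of [12] use noise, and the double-logarithmic bound in [10] uses a ratio $\rho$ that is doubly exponential in $n$.

## 4 Optimality

We consider (1.1) with $\mathcal H_1=\mathcal H_2=C=\ell_2$, $A=0$ and $T=S_i=F=I$. Then $\mathrm{res}(x)=\|x-Sx\|$. A deterministic method evaluates $S$ at successive points, each chosen as an arbitrary function of the earlier answers. It *succeeds* when an evaluated point has residual at most $\varepsilon$. An *instance* is a pair $(S,\tau)$ such that $S$ is $\tau$-demimetric and $I-S$ is demiclosed at zero. Its *size* $N$ is given by (1.4), with $D=\mathrm{dist}(0,\mathrm{Fix}(S))$.

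Fix $\varepsilon,c_0>0$. Let $\Delta(n,\rho)$ be the infimum of all $\Delta\ge0$ for which some deterministic method succeeds within $n$ evaluations on every instance with

$$c_0\le c\le\rho c_0,\qquad N\le n-\Delta.$$

The method may depend on $n,\rho,c_0,\varepsilon$. Thus $\Delta(n,\rho)$ measures the evaluations lost through uncertainty about $\tau$.

**Lemma 4.1** *Let $x_1,\dots,x_n\in\ell_2$ be distinct, let $g_1,\dots,g_n$ be unit vectors, and let $c,\varepsilon'>0$. Suppose that $\langle g_t,x_t-p\rangle>c\varepsilon'$ for all $t$. Then there is a smooth Lipschitzian mapping $S$ satisfying (1.2) such that $\mathrm{Fix}(S)=\{p\}$, $I-S$ is demiclosed at zero, and $x_t-Sx_t=\varepsilon'g_t$ for all $t$.*

*Proof* Choose disjoint closed balls $B_t$ centred at $x_t$ on which $\langle g_t,x-p\rangle>c\varepsilon'$. Choose smooth radial functions $\phi_t$ with values in $[0,1]$, supported in $B_t$, with $\phi_t(x_t)=1$. Define

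$$x-Sx=\Big(1-\sum_t\phi_t(x)\Big)\frac{x-p}c+\sum_t\phi_t(x)\varepsilon'g_t.$$

The convex set $\{r:\langle r,x-p\rangle\ge c\|r\|^2\}$ contains $(x-p)/c$. For $x\in B_t$ it also contains $\varepsilon'g_t$. Hence it contains $x-Sx$.

On $B_t$ we have $\langle g_t,x-Sx\rangle\ge\varepsilon'$, while outside the balls $x-Sx=(x-p)/c$. So $p$ is the only fixed point, and any sequence whose residuals tend to zero converges to $p$. □

**Theorem 4.1**

(i) *If $\tau$ is known, $n$ evaluations suffice for all instances with $N\le n$. For any $\bar N>n$, no deterministic method succeeds within $n$ evaluations on all instances with this $\tau$ and $N\le\bar N$.*

(ii) *For $n\ge16$ and $\rho\ge2$,*

$$\Delta(n,\rho)\le\min\Big\{1+\Lambda\log(4+188n\rho),\ \ 21\sqrt n\log\big(2n(1+\log(\rho\sq�n))\big)\Big\}, \tag{4.1}$$

$$\Delta(n,\rho)\ge\max\Big\{\frac12\log_2n-4,\ \ \min\Big\{\frac{\sqrt n}2,\frac{\log\rho}{3\log n}\Big\}-5\Big\}. \tag{4.2}$$

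*The lower bounds already hold for smooth Lipschitzian mappings.*

*Proof* *Step 1. Upper bounds.* Let $p$ be the fixed point of least norm, and use normalized residuals as the vectors $g_t$. Every unsuccessful evaluation gives $\langle g_t,x_t-p\rangle>s:=c\varepsilon$.

If $c$ is known, the step $x_{t+1}=x_t-sg_t$ decreases $\|x_t-p\|^2$ by more than $s^2$. Hence $n$ failures imply $n<N$.

For (4.1), apply Theorem 3.1 with $\alpha=c_0\varepsilon$ and Theorem 3.2 with $r=c_0\varepsilon$. If there are $n$ failures and $N\le n$, then

$$\alpha/s\le1,\qquad D^2/(\alpha s)\le n\rho,\qquad 1\le D/r\le\rho\sqrt n.$$

Substituting these bounds in (3.3) and (3.6) proves (4.1).

*Step 2. Reduction of the lower bounds.* We use a resisting oracle, as in [6]. We may assume that the method never repeats a query. Fix $\theta>1$ and choose the unit of length so that $\theta^2c_0\varepsilon=1$. We answer each query by $x_t-Sx_t=\theta\varepsilon g_t$, so every evaluation fails.

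Suppose that we can arrange

$$d_n(sy)\ge s\quad\text{for some }s\in[1,\rho],\ y\in\ell_2. \tag{4.3}$$

Apply Lemma 4.1 with $p=sy$, $c=sc_0$ and $\varepsilon'=\theta\varepsilon$. It produces an instance consistent with all answers, of size $N=\theta^4\|y\|^2$.

Call a unit vector *fresh* if it is orthogonal to all queries so far, including the current one, and to all earlier fresh vectors. Our answers will lie in the span of the queries and fresh vectors. Therefore adding a multiple of a fresh vector to $y$ does not change the depths of earlier cuts at $sy$.

Giving $n$ fresh answers and taking $y=-\sum_tg_t$ yields (4.3) with $s=1$ and $\|y\|^2=n$. Choosing $\theta$ close to $1$ completes (i). From now on, $\theta^4=1+1/n$.

*Step 3. The logarithmic bound.* Put $k=\lfloor\frac12\log_2n\rfloor-2$. Give $n-k$ fresh answers, and set $y=-\sum_{t\le n-k}g_t$ and $e=y/\|y\|$. These cuts have depth $s$ at $sy$ for every $s\in[1,2]$.

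Maintain an interval of possible values of $s\|y\|$, initially $[\|y\|,2\|y\|]$. Let $a$ be its midpoint when a query $x$ arrives.

- If $\langle e,x\rangle\ge a$, answer $e$ and retain the values at most $a-2$.
- Otherwise answer $-e$ and retain the values at least $a+2$.

The new cut has depth at least $2\ge s$ at each retained point. If the interval has length $l$, then $l+4$ is halved by each answer. Since $2^{k+2}\le\sqrt n\le\|y\|+4$, the interval is still nonempty after $k$ answers.

We obtain (4.3) with $\|y\|^2=n-k$, and hence an instance with $N\le n-k+1$. Thus $\Delta(n,\rho)\ge k-1\ge\frac12\log_2n-4$.

*Step 4. A large range of constants.* Put $M=n^3$, $\delta=n^{-2}$ and

$$k=\Big\lfloor\min\Big\{\frac{\sqrt n}2,\frac{\log\rho}{3\log n}\Big\}\Big\rfloor.$$

We may assume $k\ge1$. Give four fresh answers, and set $z=z'=-\sum_{t\le4}g_t$ and $i=0$. We maintain

$$d_t(sz)\ge s\quad\forall s\ge M^i,\qquad d_t(M^iz')\ge M^i. \tag{4.4}$$

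Both $z$ and $z'$ will be sums of at most $n$ orthogonal vectors of length at most $1+1/n$. Their norms will lie in $[2,2\sqrt n]$.

Call a query $x$ *short* if $\|x\|\le M^{i+1}$. In this case answer $g=-z/\|z\|$. For $s\ge M^{i+1}$,

$$\langle g,x-sz\rangle\ge2s-M^{i+1}\ge s.$$

Increase $i$ by one and replace $z'$ by $z$. This preserves (4.4).

Otherwise the query is *long*. Choose a fresh $e$, answer

$$g=\sqrt{1-\delta^2}\,e+\delta x/\|x\|,$$

and replace $z$ by $z-(1+1/n)e$, leaving $z'$ and $i$ unchanged. With the updated $z$,

$$\langle g,x-sz\rangle\ge s\big((1-\delta^2)(1+1/n)-2\delta\sqrt n\big)\ge s,$$

$$\langle g,x-M^iz'\rangle\ge\delta M^i(M-2\sqrt n)\ge M^i.$$

So (4.4) is again preserved.

End this phase as soon as there have been $k$ short queries or $k$ consecutive long queries. This takes at most $k^2\le n-4$ queries. In the first case choose $(s,y)=(M^k,z)$. In the second choose $(s,y)=(M^i,z')$. In both cases $1\le s\le\rho$, and at least $k$ queries have contributed no summand to $y$.

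Answer each remaining query by a fresh $e$, replacing $y$ by $y-e$. At the end (4.3) holds, and the resulting instance has

$$N\le(1+1/n)^3(n-k)\le n-k+4.$$

Hence $\Delta(n,\rho)\ge k-4$, which completes the proof of (4.2). □

**Remark 4.1**

(i) For $2\le\rho\le n^{O(1)}$, Theorem 4.1 gives

$$\Delta(n,\rho)=\Theta(\log n)\qquad(n\to\infty).$$

On the present subclass with $0\le\tau\le\frac12$, we may take $L\le2/5$, so that $\chi=c$. The bound of Theorem 3.3 is then $N+O(\log N)$. Neither its leading coefficient nor the order of its remainder can be improved by a deterministic method on this subclass.

(ii) For $\log\rho\le n^{O(1)}$ and large $n$, the bounds (4.1) and (4.2) differ by a factor $O(\log n)$. They show that $\log\rho$ in the first upper bound cannot be replaced by $\log\log\rho$. Once $\log\rho$ reaches $\sqrt n\log n$, a loss of order at least $\sqrt n$ is necessary. We have not determined the sharp order for still larger $\rho$. The lower bounds are not claimed for randomized methods or for convex minimization.
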